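# Query Complexity of a Single Prediction in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many kernel evaluations are needed to make one accurate prediction. The learner receives $N$ labelled examples and the test point together, queries exact kernel values adaptively, and may output any number. Under a source condition of order $r$ and a capacity condition of order $s$, we prove that $B$ queries leave a mean squared error of order at least $N^{-2r/(2r+s)}+(B\log^5N)^{-r/(r+s)}$. For $1/2\le r\le1$, Nyström regularization matches this bound up to logarithms. A single prediction at the optimal learning rate therefore costs $\widetilde\Theta(N^{1+s/(2r+s)})$ kernel evaluations, as much as learning the whole regression function. The proof rests on a new property of Wishart matrices: their entries hide a small perturbation almost as well as independent noise, even from an adaptive algorithm.

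**Mathematics Subject Classification (2020):** 68T05, 68Q17, 68Q32, 62G08, 60B20

## 1 Introduction

Kernel methods have optimal statistical guarantees, but the kernel matrix of $N$ examples has $N^2$ entries. Scalable algorithms read only part of it. Divide-and-conquer methods read diagonal blocks [15, 22], and Nyström methods read a few columns [1, 17, 19, 20]. With leverage score sampling, the optimal learning rate is attained from about $N$ times the effective dimension many entries. In the basic setting, where the regression function lies in the reproducing kernel Hilbert space (RKHS), this number is about $N^{3/2}$.

Much less is known about necessity. El Alaoui and Mahoney [1] asked whether the effective dimension is a lower bound on the sampling cost. Cesa-Bianchi, Mansour and Shamir [10] proved query lower bounds for minimizing the training objective. Fernández, Woodruff and Yasuda [12] proved a nearly tight bound for approximating the coefficient vector of kernel ridge regression, and left open the problem of tight bounds for predictive performance.

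A bound for prediction faces an obstacle that these results avoid. A learner does not have to produce a coefficient vector. It can wait for the test point and compute only what that point requires, as in local learning [5]. On the hard instances of [10, 12], this strategy is statistically optimal and uses only $N$ queries. The question is thus whether one prediction can always be made at nearly linear cost, or whether the cost of training is unavoidable. We show that it is unavoidable. The paper makes three contributions.

First, we prove a lower bound on the error of one prediction in terms of the total number of kernel evaluations. It holds for every source and capacity exponent, and it places no restriction on adaptivity, computation or the form of the predictor. In the classical range $1/2\le r\le1$ it is tight up to logarithms.

Second, we show that the difficulty already occurs for the linear kernel with well-conditioned Gaussian inputs. In dimension of order $d$, one prediction with the optimal error $d/N$ requires $\widetilde\Omega(Nd)$ inner products.

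Third, we develop a change of measure for adaptively queried Wishart matrices. It applies when an algorithm reads far more entries than it needs to detect their dependence.

Section 2 defines the query model, and Section 3 states the results. Section 4 compares them with earlier work. Section 5 derives the likelihood decomposition on which the proofs in Section 6 are based.

## 2 Problem Setting and the Kernel Query Model

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Let $K$ be a measurable positive semidefinite kernel with separable RKHS $\mathcal H_K$. The examples $(x_i,y_i)_{i=1}^N$ are drawn independently from $\rho$, and the test point $x_0$ is drawn independently from $\rho_X$.

### 2.1 Predictors with a query budget

A *$B$-query predictor* receives the labels $y_1,\dots,y_N$ and asks for at most $B$ of the values
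$$K(x_i,x_j),\qquad 0\le i,j\le N.$$
The answers are exact. Each query may depend measurably on the labels, the earlier answers and an independent random seed. The predictor then outputs a real number $\hat y$, and its risk is $\mathbb E(\hat y-f_\rho(x_0))^2$. As in [10, 12], kernel values are its only access to the inputs. Unlike in those papers, it has the test point from the start.

**Example 1.** A Nyström method with $q$ given centers uses $(N+1)q$ queries. A divide-and-conquer method with $m$ equal machines uses $O(N^2/m)$ queries, whatever rule combines the local predictions.

**Example 2.** Let $K(x,x')=\mathbf 1\{x=x'\}$ on $d$ points of comparable mass, as in the hard instances of [10, 12]. One can read the row of $x_0$ and average the labels of the examples equal to $x_0$. For bounded labels, this gives the optimal error $O(d/N)$ with $N$ queries.

### 2.2 A Gaussian linear model

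Our hard instances are as follows. Let $A=\operatorname{diag}(I_d,2I_d)$. For $\theta\in\mathbb R^{2d}$, let $\nu_\theta$ be the law of $(x,y)$ given by
$$z=y\theta+\xi,\qquad x=(A^{1/2}z,\bar w)\in\mathbb R^{3d+1},$$
where $y\in\mathbb R$, $\xi\in\mathbb R^{2d}$ and $\bar w\in\mathbb R^{d+1}$ are independent standard Gaussians. The pair $(x,y)$ is jointly Gaussian, with regression function
$$f_\theta(x)=\frac{\langle\theta,z\rangle}{1+\|\theta\|^2}\tag{1}$$
and noise variance $(1+\|\theta\|^2)^{-1}$. If $\|\theta\|\le1$, the covariance of $x$ lies between $I$ and $4I$.

## 3 Main Results

Let $L_Kf=\int f(x)K(x,\cdot)\,d\rho_X(x)$ be the integral operator, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. The effective dimension is $\mathcal N(\lambda)=\operatorname{Tr}(L_K(L_K+\lambda I)^{-1})$. Fix $r,R,C_0>0$ and $0<s\le1$.

**Assumption 1.** For all $x$, $K(x,x)\le1$ and $\operatorname{Var}(y\mid x)\le1$.

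**Assumption 2.** $f_\rho=L_K^ru_\rho$ for some $u_\rho$ with $\|u_\rho\|_\rho\le R$.

**Assumption 3.** $\mathcal N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$.

The last two are the usual source and capacity conditions [9]. The basic setting of the introduction is $r=1/2$, $s=1$. Define
$$\mathcal R(N,B)=\inf\ \sup\ \mathbb E(\hat y-f_\rho(x_0))^2,$$
where the infimum is over $B$-query predictors and the supremum is over pairs $(K,\rho)$ satisfying Assumptions 1–3. Throughout, $N$, $B$ and $d$ are positive integers, and
$$\ell=\log(100N).$$

**Theorem 1.** *There is $c>0$, depending only on $r,s,R,C_0$, such that for all $N$ and all $B\ge\sqrt N$,*
$$\mathcal R(N,B)\ge c\left(N^{-\frac{2r}{2r+s}}+(B\ell^5)^{-\frac r{r+s}}\right).\tag{2}$$
*The bound holds even when $K$ is the linear kernel on a Euclidean unit ball and the noise is Gaussian.*

The matching upper bound is essentially known [17, 20]. The Appendix derives it in our setting.

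**Proposition 1.** *If $1/2\le r\le1$, there is $C$, depending only on $r,s,R,C_0$, such that*
$$\mathcal R(N,B)\le C\left(N^{-\frac{2r}{2r+s}}+\left(B/\log(eB)\right)^{-\frac r{r+s}}\right).$$

For $1/2\le r\le1$ and large $N$, the least budget $B^*$ that gives the optimal rate $O(N^{-2r/(2r+s)})$ therefore satisfies
$$\frac{N^{1+\frac s{2r+s}}}{\log^5N}\ \lesssim\ B^*\ \lesssim\ N^{1+\frac s{2r+s}}\log N.\tag{3}$$
In the basic setting, $B^*=\widetilde\Theta(N^{3/2})$. The estimator behind the upper bound has $O(N^{s/(2r+s)}\log N)$ centers, so it can serve $N$ test points within the same order of budget. Up to logarithms, one prediction costs as much as $N$ predictions.

**Remark 1.** The second term of (2) depends on $N$ only through $\ell$. Polynomially many additional examples, labelled or not, cannot replace kernel evaluations. Together with Example 1, the theorem also shows that no rule for combining local predictions keeps the optimal rate with more than $O(N^{2r/(2r+s)}\log^5N)$ machines.

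**Remark 2.** We claim tightness only for $1/2\le r\le1$, and we have not optimized the power of $\ell$. Methods that read the coordinates of the inputs, or evaluate $K$ at synthetic points, lie outside the query model.

Theorem 1 is deduced from a statement about the model of Subsection 2.2.

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $K$ be the linear kernel, and let*
$$0<\varepsilon\le\min\left\{1,\ \max\left\{\frac dN,\frac{d^2}{B\ell^5}\right\}\right\}.$$
*For every $B$-query predictor there is $\theta$ with $\|\theta\|^2\le\varepsilon$ such that, under $\nu_\theta$,*
$$\mathbb P\left\{(\hat y-f_\theta(x_0))^2\ge c_1\varepsilon\right\}\ge\frac1{300}.$$

Because $A$ has two distinct eigenvalues, there is a direction of $\theta$ that affects $f_\theta(x_0)$ but is invisible in the row of $x_0$. The predictor must learn this direction from inner products between training points. The next theorem shows that each such query carries only about a $1/d$ fraction of the information in one example.

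For $w=(w_1,\dots,w_N)\in(\mathbb R^d)^N$, let $G(w)=(\langle w_i,w_j\rangle)_{i,j\le N}$. The *transcript* of an algorithm is its sequence of queries and answers.

**Theorem 3.** *There is an absolute constant $c_2>0$ with the following property. Let $1\le\beta\le2$, and let $a,b\in\mathbb R^N$ satisfy*
$$\|a\|_\infty\le10\sqrt\ell,\qquad \|b\|_\infty^2\left(\ell+\frac{B\ell^4}d\right)\le c_2.$$
*Let $w$ be standard Gaussian and independent of $g\in\mathbb R^N$. Suppose that a deterministic adaptive algorithm reads at most $B$ entries of $\beta gg^\top+G(w)$. Then the laws of its transcript under $g\sim\mathsf N(a+b,I)$ and $g\sim\mathsf N(a-b,I)$ are at total variation distance at most $6/7$.*

## 4 Related Work

The closest results are [10] and [12]. For the squared loss with regularization parameter $\lambda$, the first gives optimization error $\Omega(\min\{1,(\lambda\sqrt B)^{-3}\})$ and mentions generalization error as a possible extension. The second shows that a relative approximation of the ridge coefficient vector requires a number of queries of order at least $N$ times the effective dimension. Both use block-diagonal kernel matrices, and both require the algorithm to return $N$ coefficients. By Example 2, such instances cannot give a superlinear bound for one prediction. Theorem 1 gives the order $N$ times the effective dimension for out-of-sample risk, when only one number is required. It concerns risk up to constant factors, and does not address the finer dependence on the approximation ratio that is also raised in [12].

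Upper bounds for subsampled and sketched algorithms appear in [1, 17, 19, 20], and recently under weaker assumptions in [21]. Local computation is known to save resources in other settings, such as label queries for Lipschitz regression [3] and single coordinates of sparse diagonally dominant linear systems [2]. The lower bound of [14] concerns evaluating an already trained quantum kernel model, whereas ours counts training and prediction together.

A natural approach to Theorem 3 would replace $G(w)$ by a matrix with independent entries. Brennan, Bresler and Huang [7] study when this is possible for a set of entries fixed in advance. It is not possible here, since a principal block of size much larger than $d^{1/3}$ already exposes the dependence [8]. Wishart lower bounds for matrix-vector queries [6] use an explicit description of the matrix given the answers. We have no such description after adaptive queries of single entries.

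We instead move the vectors $w_i$ so as to cancel the perturbation on the queried entries, and estimate the cost of the move. The computation is a finite-dimensional form of Ramer's formula for nonlinear shifts of a Gaussian measure [18]. Its second-order term involves a random matrix $\alpha$ that depends on the queries. The main new step is to bound $\alpha$ by applying the same change of measure to auxiliary perturbations. The passage from sums over rectangles to an operator norm follows discrepancy arguments from spectral graph theory [4, 13].

## 5 Likelihood Decomposition

### 5.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors, including elements of $(\mathbb R^d)^N$, and for the operator norm of linear maps. The Frobenius norm is $\|\cdot\|_F$, and $\gamma$ is the standard Gaussian density. Set
$$k=\lfloor10^{-8}d/\ell^3\rfloor,\qquad \eta=\sqrt{k/d}\le10^{-4}\ell^{-3/2}.$$
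For $S\subset[N]$, let $W_S$ be the matrix with columns $w_j$, $j\in S$. Define the open set
$$\Omega=\left\{w:\ \sigma_{\min}(W_S)>\tfrac34\sqrt d\ \text{ whenever }1\le|S|\le k\right\}.$$
Define $\Omega^+$ in the same way with $\frac12$ in place of $\frac34$. The following elementary facts are proved in the Appendix.

**Lemma 1.**

*(a) A standard Gaussian $w$ lies in $\Omega$ with probability at least $1-e^{-\ell}$.*

*(b) If a square matrix $X$ has $\|X\|\le1/2$, then $\det(I+X)>0$ and $|\log\det(I+X)-\operatorname{Tr}X|\le\|X\|_F^2$.*

*(c) If a square matrix $X$ of size at most $N$ satisfies $|\mathbf 1_S^\top X\mathbf 1_T|\le\Delta\sqrt{|S||T|}$ for all index sets $S,T$, then $\|X\|\le2\ell\Delta$.*

Let $E\subset[N]^2$ be a symmetric set of positions, which may include diagonal ones. Put $E_i=\{j:(i,j)\in E\}$. Call $i$ *light* if $|E_i|\le k$ and *heavy* otherwise, and let $\mathcal L$ be the set of light indices. For $i\in\mathcal L$ and $w\in\Omega^+$, write
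$$W_i=W_{E_i},\qquad M_i=W_i(W_i^\top W_i)^{-1}.$$
Then $W_i^\top M_i=I$ and $\|M_i\|\le2/\sqrt d$. Empty matrices act as zero.

Let $m_{ij}(w)$, $j\in E_i$, be the columns of $M_i$. Define an $N\times N$ matrix $\alpha=\alpha(w,E)$ by
$$\alpha_{ij}=\langle w_i,m_{ij}\rangle-\operatorname{div}_{w_i}m_{ij}\qquad(i\in\mathcal L,\ j\in E_i),\tag{4}$$
with all other entries zero. Let $\Lambda=\Lambda(w,E)<\infty$ be the operator norm of its $\mathcal L\times\mathcal L$ block.

An $N\times N$ matrix $h$ is *admissible* for $E$ if it vanishes outside $E$, its heavy rows vanish, and each row has norm at most $\sqrt d$.

### 5.2 Decomposition for a fixed set of queries

**Proposition 2.** *Let $h$ be admissible for $E$. There is an injective $C^1$ map $\Psi=\Psi_{E,h}:\Omega\to(\mathbb R^d)^N$ such that*
$$G(\Psi(w))=G(w)+h+h^\top\quad\text{on }E\tag{5}$$
*and*
$$\log\frac{\gamma(\Psi(w))\det\Psi'(w)}{\gamma(w)}\ge-\langle\alpha,h\rangle-160(1+\Lambda)\frac{\|h\|_F^2}d.\tag{6}$$

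**Proof.** Let $\mathcal V$ be the convex set of all $V\in(\mathbb R^d)^N$ with $\|V_i\|\le3$ for light $i$ and $V_i=0$ for heavy $i$. For $(w,V)\in\Omega^+\times\mathcal V$, define
$$\tilde h_{ij}=h_{ij}-\tfrac12\langle V_i,V_j\rangle,\qquad F_i(w,V)=M_i\tilde h_i\qquad(i\in\mathcal L,\ j\in E_i),$$
where $\tilde h_i=(\tilde h_{ij})_{j\in E_i}$. Put $F_i=0$ for heavy $i$. Then
$$\|F_i\|\le\frac2{\sqrt d}\left(\sqrt d+\frac92\sqrt k\right)<3,$$
so $F(w,\cdot)$ maps $\mathcal V$ into itself.

*Derivatives of $F$.* Let $Q=\partial_VF$ and $D=\partial_wF$, both viewed as maps on the light coordinates. We have
$$(Q\dot V)_i=-\tfrac12M_i\left(\langle\dot V_i,V_j\rangle+\langle V_i,\dot V_j\rangle\right)_{j\in E_i}.$$
Only pairs of light indices contribute, and a light index has at most $k$ neighbors. Hence
$$\|Q\dot V\|^2\le\frac9d\sum_{(i,j)\in E\cap\mathcal L^2}(\|\dot V_i\|+\|\dot V_j\|)^2,\qquad \|Q\|_F^2\le\frac1d\sum_{(i,j)\in E\cap\mathcal L^2}(\|V_i\|+\|V_j\|)^2,$$
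which gives
$$\|Q\|\le6\eta,\qquad\|Q\|_F\le2\eta\|V\|.\tag{7}$$

Next write $F_i=W_iv_i$, so that $\|v_i\|\le2\|F_i\|/\sqrt d$. Differentiating $M_i$ gives
$$(D\dot w)_i=(I-M_iW_i^\top)\dot W_iv_i-M_i\dot W_i^\top F_i,$$
where $I-M_iW_i^\top$ is an orthogonal projection. This vector has norm at most $12\|\dot W_i\|_F/\sqrt d$. Also $\sum_i\|\dot W_i\|_F^2\le k\|\dot w\|^2$, because $\dot w$ vanishes on heavy indices. As linear maps of $\dot W_i$, the two terms have Frobenius norms at most $\sqrt d\|v_i\|\le2\|F_i\|$ and $2\eta\|F_i\|$. Therefore
$$\|D\|\le12\eta,\qquad\|D\|_F\le3\|F\|.\tag{8}$$

*Construction of $\Psi$.* By (7), $F(w,\cdot)$ is a contraction and has a unique fixed point $V=V(w)\in\mathcal V$. The implicit function theorem shows that $V$ is $C^1$, jointly in $w$ and $h$. From $\|V\|\le\|F(w,0)\|+6\eta\|V\|$ we get
$$\|V\|\le3\|h\|_F/\sqrt d.\tag{9}$$
Set $\Psi(w)=w+V(w)$. For all $(i,j)\in E$,
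$$\langle V_i,w_j\rangle+\tfrac12\langle V_i,V_j\rangle=h_{ij}.$$
For light $i$ this follows from $W_i^\top M_i=I$, and for heavy $i$ both sides vanish. Adding the identities for $(i,j)$ and $(j,i)$ proves (5).

*Injectivity.* Suppose that $\Psi(w)=\Psi(w^*)$ with $w,w^*\in\Omega$, and put $V^*=V(w^*)$. Then $w-w^*=V^*-V$. This difference vanishes on heavy indices, and each of its blocks has norm at most $6$. Since $6\sqrt k<\sqrt d/4$, the segment from $w$ to $w^*$ lies in $\Omega^+$. By (7) and (8),
$$\|V-V^*\|\le12\eta\|w-w^*\|+6\eta\|V-V^*\|=18\eta\|V-V^*\|.$$
Thus $V=V^*$ and $w=w^*$.

*The likelihood ratio.* The map $\Psi$ fixes the heavy coordinates, and the derivative of $V$ on the light coordinates is $(I-Q)^{-1}D$. Hence
$$\det\Psi'=\frac{\det(I+D-Q)}{\det(I-Q)}.$$
At the fixed point $F=V$, so Lemma 1(b), (7) and (8) yield
$$\log\det\Psi'\ge\operatorname{Tr}D-\|D-Q\|_F^2-\|Q\|_F^2\ge\operatorname{Tr}D-17\|V\|^2.$$
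The derivative $D$ is taken with $\tilde h$ held fixed. Definition (4) therefore gives
$$\langle w,V\rangle-\operatorname{Tr}D=\sum_{i\in\mathcal L}\sum_{j\in E_i}\alpha_{ij}\tilde h_{ij}\le\langle\alpha,h\rangle+\tfrac12\Lambda\|V\|^2.$$
The left side of (6) equals $-\langle w,V\rangle-\frac12\|V\|^2+\log\det\Psi'$. It is thus at least $-\langle\alpha,h\rangle-\frac12(35+\Lambda)\|V\|^2$, and (9) proves (6). ∎

### 5.3 Decomposition for adaptive queries

Consider a deterministic algorithm that reads entries of a symmetric matrix $X$. Let $\mathsf E(X)$ be the set of positions it reads, closed under transposition. We use only one property of adaptivity:

> (P) If $X'$ agrees with $X$ on $\mathsf E(X)$, the two transcripts coincide. In particular, $\mathsf E(X')=\mathsf E(X)$.

Run the algorithm on $G(w)$ with $w$ standard Gaussian. Let $\alpha$ and $\Lambda$ refer to the random set $E=\mathsf E(G(w))$. For a matrix $H$, let $H_E$ be obtained by setting its entries outside $E$ to zero.

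**Proposition 3.** *Fix a matrix $H$ and $t>0$. With probability at least $1-e^{-t}$, the following implication holds: if $w\in\Omega$ and $H_E$ is admissible for $E$, then*
$$-\langle\alpha,H\rangle\le t+160(1+\Lambda)\frac{\|H_E\|_F^2}d.\tag{10}$$

**Proof.** Let $\mathcal E$ be the event that $w\in\Omega$ and $H_E$ is admissible. On $\mathcal E$, map $w$ to $w'=\Psi_{E,H_E}(w)$. By (5) and (P),
$$E=\mathsf E\left(G(w')-H-H^\top\right).$$
So $w'$ determines $E$, and the parts of $\mathcal E$ with different values of $E$ have disjoint images. On each part the map is injective by Proposition 2. We change variables on each part and sum. Since the images have total Gaussian measure at most one, (6) gives
$$\mathbb E\left[\mathbf 1_{\mathcal E}\exp\left(-\langle\alpha,H\rangle-160(1+\Lambda)\|H_E\|_F^2/d\right)\right]\le1.$$
Here we used that $\alpha$ vanishes outside $E$. Markov's inequality finishes the proof. ∎

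## 6 Proofs of Main Results

### 6.1 A preliminary lemma

Inequality (10) bounds linear functionals of $\alpha$ in terms of its own norm. The coefficient of that norm is small enough to be absorbed.

**Lemma 2.** *In the setting of Subsection 5.3, with probability at least $0.98$ we have $w\in\Omega$ and $\Lambda\le\ell$.*

**Proof.** Apply Proposition 3 with
$$H=\pm\sqrt{d/m}\,\mathbf 1_S\mathbf 1_T^\top,\qquad t=4\ell(|S|+|T|),$$
for all nonempty $S,T\subset[N]$ and all $m\in[N]$. The failure probabilities sum to at most
$$2N\Big(\sum_{j\ge1}N^je^{-4\ell j}\Big)^2\le8e^{-5\ell}.$$
By Lemma 1(a), with probability at least $0.98$ none of these failures occurs and $w\in\Omega$. The rest of the proof is deterministic.

Let $S,T\subset\mathcal L$, and suppose that $|E_i\cap T|\le m$ for every $i\in S$. Then $H_E$ is admissible and $\|H_E\|_F^2\le d|S|$. Writing $\Gamma=4\ell+160(1+\Lambda)$, we obtain
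$$|\mathbf 1_S^\top\alpha\mathbf 1_T|\le\Gamma\sqrt{m/d}\,(|S|+|T|).\tag{11}$$
By monotonicity, any real upper bound on $\max_{i\in S}|E_i\cap T|$ may serve as $m$. We claim that for all $S,T\subset\mathcal L$,
$$|\mathbf 1_S^\top\alpha\mathbf 1_T|\le7\eta\sqrt\ell\,\Gamma\sqrt{|S||T|}.\tag{12}$$
Removing from $T$ the indices with no neighbor in $S$ does not change the left side. We may therefore assume that $1\le|T|\le k|S|$.

**Case 1: $|S|\le|T|$.** Put $p=\lceil|T|/|S|\rceil\le k$, and assign the elements of $T$ independently and uniformly to $p$ classes. For $i\in S$, the number of elements of $E_i$ in a given class is binomial with mean at most $k/p$. By Chernoff's bound, it exceeds $2k/p+3\ell$ with probability at most $e^{-3\ell}$. There are at most $N^2$ pairs of an index and a class. Hence there is a partition for which (11) applies to every class with $m=5\ell k/p$. Summing over the classes gives
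$$|\mathbf 1_S^\top\alpha\mathbf 1_T|\le\eta\Gamma\sqrt{5\ell/p}\,(p|S|+|T|)\le3\sqrt5\,\eta\sqrt\ell\,\Gamma\sqrt{|S||T|}.$$

**Case 2: $|S|>|T|$.** For integers $q\ge0$, let
$$S_q=\{i\in S:\ 2^{-q-1}k<|E_i\cap T|\le2^{-q}k\}.$$
Since $T\subset\mathcal L$, we have $\sum_i|E_i\cap T|\le k|T|$, and so $|S_q|\le2^{q+1}|T|$. Applying (11) to each $S_q$ and summing the geometric series gives
$$|\mathbf 1_S^\top\alpha\mathbf 1_T|\le\eta\Gamma\sum_{q\ge0}2^{-q/2}\left(\min\{|S|,2^{q+1}|T|\}+|T|\right)\le14\eta\Gamma\sqrt{|S||T|}.$$

Since $\ell\ge4$, both cases imply (12). Lemma 1(c) now yields
$$\Lambda\le14\eta\ell^{3/2}\Gamma\le14\cdot10^{-4}(44\ell+160\Lambda).$$
As $\Lambda$ is finite, it follows that $\Lambda\le\ell$. ∎

### 6.2 Proof of Theorem 3

Let $\tau=\|b\|_\infty$. We may assume that $0<\tau\le1$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of $(g,w)$ when $g$ has mean $a$ and $a\pm b$, and let $p_0,p_\pm$ be their densities. Let $E$ be the set read from $\beta gg^\top+G(w)$, and let $U$ be its set of heavy indices. Then
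$$|E|\le2B,\qquad|U|\le\frac{2B}{k+1}\le\frac{2\cdot10^8B\ell^3}d.\tag{13}$$
Let $\bar b$ be $b$ with its coordinates in $U$ set to zero.

*A good event.* Given $g$, the algorithm can be viewed as one that reads entries of $G(w)$. Proposition 3 and Lemma 2 therefore apply conditionally on $g$. Let $\mathcal G$ be the event that $w\in\Omega$, $\Lambda\le\ell$, $\|g\|_\infty\le12\sqrt\ell$, and
$$-\bar b^\top\alpha\bar b\le\tau^2\left(2\ell(|U|+1)+320(1+\ell)B/d\right).\tag{14}$$

To obtain (14), fix a set $U'\subset[N]$ and let $b'$ be $b$ with its coordinates in $U'$ set to zero. Apply Proposition 3 with $H=\tau^{-2}b'b'^\top$ and $t=2\ell(|U'|+1)$. The entries of $H$ are bounded by one, so $H_E$ is admissible when $U=U'$, and $\|H_E\|_F^2\le2B$. The failure probabilities, summed over $U'$, are at most $2e^{-2\ell}$. Moreover, $\mathbb P_0(\|g-a\|_\infty>2\sqrt\ell)\le2Ne^{-2\ell}$. Together with Lemma 2, this gives $\mathbb P_0(\mathcal G)\ge0.9$.

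*Two maps that preserve the transcript.* On $\mathcal G$, define
$$h^\pm=-\beta\left(\pm\bar bg^\top+\tfrac12\bar b\bar b^\top\right)_E,\qquad \Phi_\pm(g,w)=\left(g\pm\bar b,\ \Psi_{E,h^\pm}(w)\right).$$
The heavy rows of $h^\pm$ vanish. Its entries are bounded by $25\tau\sqrt\ell$, which is at most one when $c_2$ is small. Thus $h^\pm$ is admissible, and
$$\|h^\pm\|_F^2\le1250B\tau^2\ell.\tag{15}$$
On $E$ we have
$$h^\pm+(h^\pm)^\top=\beta gg^\top-\beta(g\pm\bar b)(g\pm\bar b)^\top.$$
By (5) and (P), the map $\Phi_\pm$ preserves the transcript. It is injective, because its value determines $E$, then $g$ and $h^\pm$, and then $w$. For fixed $E$, its Jacobian determinant is that of $\Psi_{E,h^\pm}$.

*The likelihood ratio.* The light coordinates of $g$ move together with their means. The contribution of $g$ to $\log(p_\pm\circ\Phi_\pm/p_0)$ is therefore
$$\sum_{j\in U}\left(\pm b_j(g_j-a_j)-\tfrac12b_j^2\right).$$
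Adding (6), we obtain on $\mathcal G$
$$\log\frac{(p_\pm\circ\Phi_\pm)\det\Phi_\pm'}{p_0}\ge\pm Y-\frac{\tau^2|U|}2+\frac\beta2\bar b^\top\alpha\bar b-160(1+\ell)\frac{\|h^\pm\|_F^2}d,$$
where
$$Y=\sum_{j\in U}b_j(g_j-a_j)+\beta\,\bar b^\top\alpha g$$
is the same for both signs. By (13)–(15), the right side is at least $\pm Y-C\tau^2(\ell+B\ell^4/d)$ for an absolute constant $C$. For small $c_2$, it is at least $\pm Y-0.1$.

A change of variables now shows that every event $\mathcal A$ determined by the transcript satisfies
$$\mathbb P_\pm(\mathcal A)\ge\mathbb E_0\left[\mathbf 1_{\mathcal G\cap\mathcal A}\,e^{\pm Y-0.1}\right].\tag{16}$$
Take $\mathcal A$ to be the whole space and average over the two signs. This gives $\mathbb E_0[\mathbf 1_{\mathcal G}\cosh Y]\le e^{0.1}$, and hence
$$\mathbb P_0(\mathcal G,\ |Y|>1)\le\frac{e^{0.1}-0.9}{\cosh1-1}<0.4.$$
So $\mathbb P_0(\mathcal G,\ |Y|\le1)\ge1/2$. By (16), the two laws of the transcript dominate a common measure of mass at least $e^{-1.1}/2>1/7$. ∎

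### 6.3 Proof of Theorem 2

Let $\kappa>0$ be a small absolute constant. Draw $\theta\sim\mathsf N(0,\sigma^2I_{2d})$ with $\sigma^2=\kappa\varepsilon/d$, and draw the examples from $\nu_\theta$. For now, draw $x_0$ independently from the input marginal of $\nu_0$.

*The hidden direction.* Let $u$ be the unit vector along the component of $z_0$ orthogonal to $Az_0$, and put $\omega=\langle u,z_0\rangle$. If $p$ and $q$ are the squared norms of the two halves of $z_0$, then
$$\omega^2=p+q-\frac{(p+2q)^2}{p+4q}=\frac{pq}{p+4q}\ge\frac{\min\{p,q\}}5.\tag{17}$$
In particular, $u$ is defined almost surely. Write $v^\perp$ for the component of a vector $v$ orthogonal to $u$, and put $t=\langle\theta,u\rangle$.

Let $\mathcal F$ be the $\sigma$-field generated by the predictor's seed, $x_0$, the labels, $\theta^\perp$, all $\xi_i^\perp$, and all $\langle\bar w_i,\bar w_0\rangle$. The vectors $z_i^\perp$ are $\mathcal F$-measurable. Let $w_i$ be the component of $\bar w_i$ orthogonal to $\bar w_0$, viewed as a vector in $\mathbb R^d$. Set
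$$\beta=\langle u,Au\rangle\in[1,2],\qquad e_i=\langle Au,z_i^\perp\rangle/\beta,\qquad g_i=\langle u,z_i\rangle+e_i.$$
Given $\mathcal F$, we have $t\sim\mathsf N(0,\sigma^2)$. Given also $t$, we have $g\sim\mathsf N(e+ty,I)$ with $y=(y_i)_{i\le N}$, and $w$ is an independent standard Gaussian.

Since $u\perp Az_0$, the whole row $(\langle x_0,x_i\rangle)_{i\ge0}$ is $\mathcal F$-measurable. For $i,j\ge1$, expanding $z_i=\langle u,z_i\rangle u+z_i^\perp$ shows that
$$\langle x_i,x_j\rangle-\beta g_ig_j-\langle w_i,w_j\rangle$$
is $\mathcal F$-measurable. Given $\mathcal F$, the predictor is thus a deterministic algorithm that reads at most $B$ entries of $\beta gg^\top+G(w)$.

*A good event.* For small $\kappa$, the following $\mathcal F$-measurable conditions hold together with probability at least $1/2$:
$$\omega^2\ge\frac d{5000},\qquad\|\theta^\perp\|\le1,\qquad|\langle\theta^\perp,z_0\rangle|\le\omega,$$
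$$\|y\|^2\le10N,\qquad\|y\|_\infty\le2\sqrt\ell,\qquad\|e\|_\infty\le8\sqrt\ell.$$
The first fails with probability at most $0.11$, by (17) and the bound $\mathbb P(\chi_d^2\le d/1000)\le0.053$. Markov's inequality bounds the additional failure probabilities of the next three by $2\kappa$, $10^4\kappa$ and $0.1$. The last two follow from Gaussian tails and $|e_i|\le2|y_i|\|\theta^\perp\|+|\langle Au,\xi_i^\perp\rangle|$, with additional failure probability at most $4Ne^{-2\ell}$. Fix a value of $\mathcal F$ satisfying all six conditions.

*Two-point comparison.* Let $|t_0|\le\sigma$. We compare $t=t_0+\sigma$ with $t=t_0-\sigma$, which corresponds to $a=e+t_0y$ and $b=\sigma y$. Note that $\|a\|_\infty\le10\sqrt\ell$.

If $\varepsilon\le d/N$, then $\|b\|^2\le10\kappa$. By Pinsker's inequality, the two laws of $g$ are within total variation distance $\sqrt{10\kappa}$. Otherwise $\varepsilon\le\min\{1,d^2/(B\ell^5)\}$, and so
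$$\sigma^2\le\kappa\min\left\{\frac1d,\frac d{B\ell^5}\right\}\le\kappa\ell^{-5/2}.$$
It follows that $\|b\|_\infty^2(\ell+B\ell^4/d)\le8\kappa$, and Theorem 3 applies. In both cases, the two laws of $\hat y$ are within distance $6/7$.

By (1), the target is
$$\phi(t)=\frac{\langle\theta^\perp,z_0\rangle+t\omega}{1+\|\theta^\perp\|^2+t^2}.$$
For $|t|\le2\sigma\le1/8$,
$$\phi'(t)=\frac{\omega(1+\|\theta^\perp\|^2-t^2)-2t\langle\theta^\perp,z_0\rangle}{(1+\|\theta^\perp\|^2+t^2)^2}\ge\frac\omega6.$$
The two targets therefore differ by at least $\sigma\omega/3$. Let $\pi(t)$ be the probability, given $\mathcal F$ and $t$, that $|\hat y-\phi(t)|\ge\sigma\omega/6$. We have shown that
$$\pi(t_0+\sigma)+\pi(t_0-\sigma)\ge1/7\qquad(|t_0|\le\sigma).$$
The density of $t$ is at least $1/(20\sigma)$ on $[-2\sigma,2\sigma]$. Integrating over $t_0$ gives $\mathbb E[\pi(t)\mid\mathcal F]\ge1/70$.

*Conclusion.* Put $c_1=\kappa/180000$. The squared error is at least $c_1\varepsilon$ with overall probability at least $1/140$. Since $\mathbb P(\|\theta\|^2>\varepsilon)\le2\kappa$, there is a fixed $\theta$ with $\|\theta\|^2\le\varepsilon$ for which this probability is at least $1/200$.

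Finally, the density of $\mathsf N(0,I+\theta\theta^\top)$ is everywhere at least $2^{-1/2}$ times that of $\mathsf N(0,I)$. Drawing $x_0$ from the marginal of $\nu_\theta$ therefore leaves probability at least $1/300$. ∎

### 6.4 Proof of Theorem 1

Set
$$\lambda=\max\left\{N^{-\frac1{2r+s}},(B\ell^5)^{-\frac1{2r+2s}}\right\},\qquad d=\lceil\lambda^{-s}\rceil,$$
$$\mu=c'\lambda,\qquad\varepsilon=\min\{1,R^2/2\}\,(\mu/2)^{2r},$$
where $c'\in(0,1)$ is a small constant depending on $r,s,C_0$. Then $\varepsilon\le\lambda^{2r}$ satisfies the hypothesis of Theorem 2.

For $\|\theta\|^2\le\varepsilon$, let $\rho_\theta$ be the law of $(\sqrt\mu\,x,y)$ under $\nu_\theta$, conditioned on $\mu\|x\|^2\le1$. We have $\lambda d\le2$. Since $B\ge\sqrt N$, the product $\lambda\ell$ is bounded in terms of $r$ and $s$. For small $c'$, therefore, $4\mu(8d+6\ell)\le1$. The covariance of $x$ is at most $4I$, so the standard bound $\mathbb P(\chi_n^2>2n+3t)\le e^{-t}$ gives
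$$\delta:=\nu_\theta(\mu\|x\|^2>1)\le e^{-2\ell}.\tag{18}$$

We verify the assumptions for $\rho_\theta$ and the linear kernel. The conditioning does not change the law of $y$ given $x$, so Assumption 1 holds and the regression function remains linear. By Cauchy–Schwarz and the Gaussian fourth moment, the conditioning multiplies the second moment of each linear form by a factor between $1-\sqrt{3\delta}$ and $(1-\delta)^{-1}$. Hence $L_K$ has exactly $3d+1$ nonzero eigenvalues, all in $[\mu/2,8\mu]$, and its range consists of the linear functions. For the same reason, $\|f_\rho\|_\rho^2\le2\varepsilon$. Consequently,
$$\|L_K^{-r}f_\rho\|_\rho^2\le2\varepsilon(2/\mu)^{2r}\le R^2,$$
and for all $\lambda'>0$,
$$\mathcal N(\lambda')\le4d\min\{1,8\mu/\lambda'\}\le8(8c')^s(\lambda')^{-s}.$$
Assumptions 2 and 3 thus hold for small $c'$.

Given a $B$-query predictor, run it on the inner products multiplied by $\mu$, extending it arbitrarily to answers on which it is undefined. Take the $\theta$ supplied by Theorem 2. By (18), conditioning all $N+1$ inputs changes any probability by at most $(N+1)e^{-2\ell}<1/600$. The risk under $\rho_\theta$ is therefore at least $c_1\varepsilon/600$. This is a constant multiple of $\lambda^{2r}$, which proves (2). ∎

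## Appendix

**Proof of Lemma 1.** (a) There is nothing to prove if $k=0$. Otherwise $d\ge10^8\ell^3$. For $j\le d$, a standard Gaussian $d\times j$ matrix satisfies $\mathbb P(\sigma_{\min}\le\sqrt d-\sqrt j-t)\le e^{-t^2/2}$ [11, Theorem II.13]. Take $t=\sqrt d/5$ and a union bound over sets of size $\min\{k,N\}$. The failure probability is at most $N^ke^{-d/50}\le e^{-\ell}$.

(b) Expand $\log(I+X)$ in its power series, and use $|\operatorname{Tr}X^j|\le\|X\|_F^2\|X\|^{j-2}$ for $j\ge2$.

(c) If $v_1\ge\dots\ge v_n\ge v_{n+1}=0$, then $v=\sum_j(v_j-v_{j+1})\mathbf 1_{[j]}$, and
$$\sum_j(v_j-v_{j+1})\sqrt j=\sum_jv_j(\sqrt j-\sqrt{j-1})\le\|v\|\sqrt{1+\log n}.$$
Splitting into positive and negative parts, every unit vector is a combination of vectors $\mathbf 1_S/\sqrt{|S|}$ whose absolute coefficients sum to at most $\sqrt{2\ell}$. Apply this on both sides of $X$. ∎

**Proof of Proposition 1.** We follow the error analysis of [20] and use the following result of Musco and Musco [17]. Let $\mathbf K$ be an $n\times n$ kernel matrix, let $\lambda>0$ and $0<\delta<1/32$, and put $\hat d=1+\operatorname{Tr}(\mathbf K(\mathbf K+n\lambda I)^{-1})$. With probability at least $1-3\delta$, their algorithm uses $O(n\hat d\log(\hat d/\delta))$ evaluations and selects $O(\hat d\log(\hat d/\delta))$ columns whose Nyström approximation satisfies $\mathbf K\preceq\widetilde{\mathbf K}+n\lambda I$.

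For a large constant $C_1$, set
$$\lambda=\max\left\{N^{-\frac1{2r+s}},\ (C_1\log(eB)/B)^{\frac1{2r+2s}}\right\}.$$
Since $r\ge1/2$, we have $|f_\rho|\le\|f_\rho\|_K\le R$. If $\lambda$ exceeds a small constant, it suffices to predict zero. Otherwise use $n=\lceil\lambda^{-2r-s}\rceil\le N$ examples and run the algorithm with $\delta=\lambda^2$.

Write $K_x=K(x,\cdot)$, and let $P$ be the projection in $\mathcal H_K$ onto the span of the selected $K_{x_i}$. Define
$$\hat L=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\quad \hat L_\lambda=\hat L+\lambda I,\quad J=P(P\hat LP+\lambda I)^{-1}P,\quad \hat f=\frac1n\sum_iy_iJK_{x_i}.$$
Output $\hat f(x_0)$ clipped to $[-R,R]$, or zero if the budget runs out.

The operator Bernstein inequality [16] gives $L_K+\lambda I\preceq2\hat L_\lambda$, and the scalar one gives $\operatorname{Tr}((L_K+\lambda I)^{-1}\hat L)\le2\mathcal N(\lambda)+1$. Both hold except with probability $C(1+\mathcal N(\lambda))e^{-cn\lambda}$. This probability is $O(\lambda^2)$, because $n\lambda\ge\lambda^{-s}$.

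Suppose that these events occur and that the selection succeeds. Then $\hat d=O(\lambda^{-s})$, so the total cost is $O(\lambda^{-2r-2s}\log(1/\lambda))$, which is at most $B$ for large $C_1$. The Nyström guarantee gives $\|\hat L_\lambda^{1/2}(I-P)\hat L_\lambda^{1/2}\|\le2\lambda$.

The operator $\hat L_\lambda^{1/2}J\hat L_\lambda^{1/2}$ is an orthogonal projection. Hence $J\hat LJ\preceq\hat L_\lambda^{-1}$, and the variance of $\hat f$ in $L^2_{\rho_X}$, given the inputs and the seed, is at most $2\mathcal N(\lambda)/n=O(\lambda^{2r})$. For the bias, write
$$f_\rho-J\hat Lf_\rho=(I-J\hat L_\lambda)(I-P)f_\rho+\lambda Jf_\rho.$$
Since $1/2\le r\le1$, this gives
$$\|f_\rho-J\hat Lf_\rho\|_\rho\le3\sqrt2\,\lambda\|\hat L_\lambda^{-1/2}f_\rho\|_K\le6\lambda\|(L_K+\lambda I)^{-1/2}f_\rho\|_K\le6R\lambda^r.$$
Clipping does not increase the error, and the failure events contribute $O(R^2\lambda^2)$. The risk is therefore $O(\lambda^{2r})$. ∎
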